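# A SHORT CONVERGENCE PROOF FOR PRECONDITIONED ACCELERATED STOCHASTIC GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the regret bound for the preconditioned accelerated stochastic gradient descent (PA-SGD) method on convex cost functions. Each coordinate of the method performs online gradient descent with a non-increasing step size, plus a perturbation due to the acceleration. If the perturbation is moved to the side of the new iterate before the update is squared, its square has the favorable sign and can be discarded. Only a telescoping sum and a double geometric series remain. Under the original assumptions, we obtain a three-term bound that implies the original one with all of its explicit constants.

## 1 INTRODUCTION

Many of the optimizers used for large learning problems combine inertia (Nesterov, 1983; Sutskever et al., 2013) with per-feature scaling of the gradient (Duchi et al., 2011; Kingma & Ba, 2014). Their guarantees on convex problems usually take the form of regret bounds. For plain gradient descent such a bound takes a few lines to prove (Zinkevich, 2003). With inertia the proofs become much longer, largely because the square of the momentum has to be estimated.

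In this paper we show that no such estimate is needed for PA-SGD. The method was introduced in *A Preconditioned Accelerated Stochastic Gradient Descent Algorithm*, herein called the source paper, whose main result is the regret bound in its Theorem 4. We prove that theorem for the same class of preconditioners and the same range of parameters, with smaller constants.

The only earlier argument for this theorem that we know of is the one in the source paper, but several related methods have been analyzed. Reddi et al. (2018) bound the regret of AMSGrad with decaying momentum, and Tran & Le (2019) correct a step in their proof. Lucas et al. (2019) treat aggregated momentum without a preconditioner. Alacaoglu et al. (2020) streamline the analysis of ADAM-type methods and allow constant momentum. They split the regret into three terms, each of which is then controlled through squared norms of the momentum. These results concern other updates and do not give the PA-SGD bound.

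Our tools are classical. The telescoping argument is due to Zinkevich (2003). We handle the perturbation as he handles a moving comparator in his Theorem 2, which Hall & Willett (2015) extend to non-increasing step sizes. Regarding inertia as a perturbation is also an established idea (see, e.g., Dong et al., 2017), as is unrolling the momentum and exchanging the order of summation (Kingma & Ba, 2014; Reddi et al., 2018). Our contribution is to arrange these steps so that the momentum enters only once, linearly, and to bound that single term sharply enough to recover the original constants.

Section 2 recalls the algorithm and its assumptions, and rewrites the update. Section 3 proves the regret bound. Section 4 compares the proof with the earlier one, and Section 5 concludes.

## 2 THE PA-SGD ALGORITHM

Let $f_1,f_2,\dots:\mathbb R^d\to\mathbb R$ be convex, and let $\boldsymbol g_t$ be the gradient, or any subgradient, of $f_t$ at $\boldsymbol\theta_t$. Given diagonal matrices $\boldsymbol P_t$ with entries $p_{t,i}$, PA-SGD starts from a point $\boldsymbol\theta_1$ with $\boldsymbol a_1=\boldsymbol 0$ and iterates

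$$
\begin{cases}
\boldsymbol a_{t+1}=\mu_t\boldsymbol a_t-\alpha_t\boldsymbol P_t\boldsymbol g_t\\
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\mu_t\boldsymbol a_t+(1+\mu_{t+1})\boldsymbol a_{t+1}.
\end{cases}\tag{1}
$$

### 2.1 CONVERGENCE ASSUMPTIONS

We keep the assumptions of the source paper, together with their labels. For all $t$ and $i$, the preconditioner satisfies

$$
p_{t,i}>0,\qquad \frac1{p_{t,i}}\le C_p,\qquad p_{t,i}|g_{t,i}|\le C_{pg}.\tag{A1}
$$

The acceleration parameter and the step size follow the schedules

$$
\mu_t=\mu_0\lambda^t,\qquad \alpha_t=\alpha_0t^{-c},\qquad 0<\lambda<1,\quad 0<c<1.\tag{A2}
$$

The preconditioned step sizes do not increase,

$$
\alpha_tp_{t,i}\le\alpha_{t-1}p_{t-1,i},\qquad t\ge2.\tag{A3}
$$

Throughout, $\alpha_0>0$ and $0\le\mu_0<1$. These ranges and the initialization $\boldsymbol a_1=\boldsymbol 0$ are implicit in the source paper, which uses them in its equations (5) and (6).

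### 2.2 THE EFFECTIVE STEP SIZE

Fix a coordinate $i$ and omit its index. Define the effective step size and the perturbation by

$$
\eta_t=(1+\mu_{t+1})\alpha_tp_t,\qquad e_t=\mu_t\mu_{t+1}a_t .
$$

Substituting the first line of (1) into the second gives

$$
\theta_t-\eta_tg_t=\theta_{t+1}-e_t. \tag{2}
$$

This is equation (8) of the source paper with $e_t$ moved to the side of $\theta_{t+1}$.

The sequence $\eta_t$ is positive and non-increasing, because both $1+\mu_{t+1}$ and $\alpha_tp_t$ are. Moreover, (A1) and (A2) give

$$
\frac1{\eta_t}\le\frac{C_p}{\alpha_0}\,t^c,\qquad
\eta_tg_t^2=(1+\mu_{t+1})\alpha_t\frac{(p_tg_t)^2}{p_t}\le(1+\mu_0)\alpha_0C_pC_{pg}^2\,t^{-c}.\tag{3}
$$

## 3 CONVERGENCE PROPERTIES

Fix a horizon $T\ge1$ and let $\boldsymbol\theta^*$ minimize $\sum_{t=1}^Tf_t$. The regret is

$$
R(T)=\sum_{t=1}^T\big(f_t(\boldsymbol\theta_t)-f_t(\boldsymbol\theta^*)\big).
$$

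The last assumption keeps the iterates within a fixed distance of the minimizer,

$$
\|\boldsymbol\theta_t-\boldsymbol\theta^*\|_\infty\le C_\theta,\qquad 1\le t\le T.\tag{A4}
$$

The source paper also includes a gradient bound in (A4), which we do not use.

Proof outline: we bound the total weighted size of the perturbations, and then square (2) and sum over $t$.

**Property 1.** *Under* (A1) *and* (A2)*, every coordinate satisfies*

$$
\sum_{t=1}^Tt^c|e_t|\le\frac{\alpha_0C_{pg}\,\mu_0^2\lambda^3}{(1-\mu_0)(1-\lambda)}.\tag{4}
$$

*Proof.* Unrolling the first line of (1) from $a_1=0$ gives

$$
e_t=-\sum_{j=1}^{t-1}\mu_{j+1}\cdots\mu_{t+1}\,\alpha_jp_jg_j .
$$

The product $\mu_{j+1}\cdots\mu_{t+1}$ has $m=t-j+1\ge2$ factors, each at most $\mu_0\lambda^{j+1}$. Also $t^c\alpha_j=\alpha_0(t/j)^c\le\alpha_0m$, because $1\le t/j\le m$. Summing over the pairs $(m,j)$ in place of $(t,j)$, we get

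$$
\sum_{t=1}^Tt^c|e_t|\le\alpha_0C_{pg}\sum_{m\ge2}\sum_{j\ge1}m\,(\mu_0\lambda^{j+1})^m
=\alpha_0C_{pg}\sum_{m\ge2}\mu_0^m\,\frac{m\lambda^{2m}}{1-\lambda^m}.
$$

Since $1-\lambda^m=(1-\lambda)(1+\dots+\lambda^{m-1})\ge(1-\lambda)m\lambda^{m-1}$, the last fraction is at most $\lambda^{m+1}/(1-\lambda)\le\lambda^3/(1-\lambda)$. Finally, $\sum_{m\ge2}\mu_0^m=\mu_0^2/(1-\mu_0)$. ∎

**Theorem 2.** *Under* (A1)–(A4)*,*

$$
R(T)\le\frac{dC_p}{2\alpha_0}\left[T^cC_\theta^2+\alpha_0^2C_{pg}^2(1+\mu_0)\sum_{t=1}^Tt^{-c}+\frac{2\mu_0^2\alpha_0C_\theta C_{pg}\,\lambda^3}{(1-\mu_0)(1-\lambda)}\right].\tag{5}
$$

*Proof.* By convexity, $R(T)\le\sum_{i=1}^d\sum_{t=1}^Tg_{t,i}(\theta_{t,i}-\theta_i^*)$. Fix a coordinate, put $x_t=\theta_t-\theta^*$ for $t\le T$, and put $x_{T+1}=0$. For $t<T$, (2) and (A4) give

$$
(x_t-\eta_tg_t)^2=(x_{t+1}-e_t)^2\ge x_{t+1}^2-2C_\theta|e_t|.\tag{6}
$$

The inequality between the two outer expressions also holds for $t=T$, since the right one is then non-positive. Expanding the left square, dividing by $\eta_t$ and summing, we obtain

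$$
2\sum_{t=1}^Tg_tx_t\le\sum_{t=1}^T\frac{x_t^2-x_{t+1}^2}{\eta_t}+\sum_{t=1}^T\eta_tg_t^2+2C_\theta\sum_{t=1}^T\frac{|e_t|}{\eta_t}.\tag{7}
$$

Set $1/\eta_0=0$. Since $1/\eta_t$ is non-decreasing, the first sum on the right satisfies

$$
\sum_{t=1}^T\frac{x_t^2-x_{t+1}^2}{\eta_t}=\sum_{t=1}^T\left(\frac1{\eta_t}-\frac1{\eta_{t-1}}\right)x_t^2\le\frac{C_\theta^2}{\eta_T}.
$$

Now apply (3) to all three terms, and then (4) to the last one. The right side of (7) is at most $C_p/\alpha_0$ times the bracket in (5). Halving and adding over the $d$ coordinates proves the claim. ∎

**Corollary 1** (Theorem 4 of the source paper). *Under* (A1)–(A4)*,*

$$
\begin{aligned}
R(T)\le\frac{dC_p}{2\alpha_0}\Bigg[\,&T^cC_\theta^2
+\alpha_0^2C_{pg}^2(1+2\mu_0)^2\left(\sum_{t=1}^Tt^{-c}+\frac{2}{(1-\mu_0)(1-\lambda)}+\frac1{(1-\mu_0)^2(1-\lambda^2)^2}\right)\\
&+2\mu_0^2\alpha_0C_\theta C_{pg}\left(\frac1{1-\lambda^2}+\frac1{(1-\mu_0)(1-\lambda^3)^2}\right)\Bigg].
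\end{aligned}\tag{8}
$$

*Proof.* We have $1+\mu_0\le(1+2\mu_0)^2$. We also have $\lambda^3/(1-\lambda)\le1/(1-\lambda^3)^2$, because the ratio of the two sides is $\lambda^3(1-\lambda^3)(1+\lambda+\lambda^2)\le\frac14\cdot3$. Each term of (5) is therefore at most its counterpart in (8), and the other terms of (8) are non-negative. ∎

Since $\sum_{t=1}^Tt^{-c}\le T^{1-c}/(1-c)$, both bounds are $\mathcal O(T^c+T^{1-c})$ when the constants in the assumptions do not depend on $T$. This gives convergence in the usual no-regret sense, $\limsup_{T\to\infty}R(T)/T\le0$.

## 4 COMPARISON WITH THE EARLIER PROOF

### 4.1 THE ESTIMATES THAT ARE REMOVED

The source paper squares the update with the gradient and the momentum on the same side. The square of the full displacement $-\mu_ta_t+(1+\mu_{t+1})a_{t+1}$ then enters the regret with a positive sign. To control it and the cross term, the authors derive a two-term pointwise bound on the momentum, insert it in three places and expand the result. Besides $\sum t^{-c}$, this leaves two geometric and two arithmetic-geometric series.

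In (6) the only term quadratic in the momentum is $e_t^2$, and it is dropped. The pointwise bound, the expansion of its square and the four series are all replaced by the single estimate (4).

The bound improves as well. Its dependence on $1/(1-\lambda)$ is linear in (5) and quadratic in (8). For the value $\lambda=1-10^{-8}$ used in the source paper's experiments, the factor $(1-\lambda^3)^{-2}\approx10^{15}$ becomes $\lambda^3/(1-\lambda)\approx10^8$.

### 4.2 THE TELESCOPING WEIGHTS

In passing from its equation (11) to its Property 3, the source paper replaces the factor $1/(1+\mu_{t+1})$ by $1$ in front of $x_t^2-x_{t+1}^2$. This difference can be negative, so the step is not valid. Tran & Le (2019) identified the same kind of error in the analyses of ADAM and AMSGrad.

That property is in fact false as stated. Take $d=1$, $\alpha_0=p_t=1$, $\mu_0=\frac14$, $\lambda=c=\frac12$ and $\theta_1=-L$, with

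$$
f_1(\theta)=\theta,\qquad f_2(\theta)=\sqrt{1+\theta^2}-\theta,\qquad f_t=0\quad(t\ge3).
$$

For $T\ge2$ we have $\theta^*=0$, and the assumptions hold with $C_p=1$, $C_{pg}=2$ and $C_\theta=L+\mathcal O(1)$ as $L\to\infty$. At $t=1$ the property asserts $-L\le-\frac{17}{16}L+\frac5{96}L+\mathcal O(1)$, which fails for large $L$.

Our proof keeps the factor $1+\mu_{t+1}$ inside $\eta_t$, where it preserves monotonicity. Corollary 1 thus confirms that the source paper's theorem holds as stated.

## 5 CONCLUSIONS

We proved the regret bound of PA-SGD by treating each coordinate as perturbed online gradient descent. The proof uses one squared identity, one telescoping sum and one linear estimate of the momentum. It covers every preconditioner and parameter choice allowed by the original theorem, and it gives a smaller bound.

## REFERENCES

*A Preconditioned Accelerated Stochastic Gradient Descent Algorithm.* The source paper; the version used here lists no authors.

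A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020. arXiv:2003.09729.

Q.-L. Dong, A. Gibali, D. Jiang, and Y.-C. Tang. Bounded perturbation resilience of extragradient-type methods and their applications. arXiv:1711.01937, 2017.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

E. C. Hall and R. M. Willett. Online convex optimization in dynamic environments. *IEEE Journal of Selected Topics in Signal Processing*, 9(4), 2015.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.

J. Lucas, S. Sun, R. Zemel, and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019. arXiv:1804.00325.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

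S. J. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018. arXiv:1904.09237.

I. Sutskever, J. Martens, G. Dahl, and G. Hinton. On the importance of initialization and momentum in deep learning. *ICML*, 2013.

Tran Thi Phuong and Le Trieu Phong. On the convergence proof of AMSGrad and a new version. *IEEE Access*, 2019. arXiv:1904.03590.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
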